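# The Price of Conservative Empirical Bayes Inference for Functional Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional adaptive shrinkage (FASH) tests many effect functions at once using a mixture of Gaussian process priors. The usual safeguards against a misspecified prior use only the null distribution, and they lose a constant fraction of the discoveries even when the prior is right. We determine how much has to be lost. We construct a procedure that bounds the null proportion and controls the false discovery rate in finite samples, for every collection of effect functions. Suppose that $J$ functions are densely observed and drawn from a FASH prior whose differential operator has order $p$. The procedure then overestimates the null proportion, and falls short of the oracle's power, by $J^{-1/(8p)+o(1)}$. No valid procedure has a better exponent. The exponent does not depend on the number, scales or weights of the mixture components. This polynomial rate requires many time points: with a fixed number $R$, the optimal rate is $(\log J)^{-(R-p)/2}$, and with $R=(\log J)^a$ it is polynomial exactly when $a>1$. We also find the optimal rate for a continuum of scales. The construction combines quadratic variations at several resolutions through a polynomial obtained from Dyson's lemma in Diophantine approximation.

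*Keywords:* False discovery rate; Null proportion; Gaussian process; Prior misspecification; Deconvolution

## 1 Introduction

Many experiments return one noisy curve for each of a very large number of units. In a dynamic expression quantitative trait locus (eQTL) study, for example, a curve records the effect of a genetic variant over time. The aim is to find the curves that depart from a baseline, such as a constant or a straight line.

Zhang, Carbonetto and Stephens (2026) introduced functional adaptive shrinkage (FASH) for this task. Extending Stephens (2017), it fits a finite scale mixture of Gaussian processes to all the units and ranks them by local false discovery rate (lfdr). Because this prior may be wrong, FASH adjusts its estimate of the null proportion $\pi_0$, using the fact that a Bayes factor (BF) has mean one under the null. A closely related adjustment is due to Wen (2017). The adjusted estimate is asymptotically conservative. Whether the false discovery rate (FDR) is controlled, and how much power is lost, were examined by simulation.

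This raises a basic question: *if a method must be valid whatever the effect functions are, how much must it lose when the FASH prior is right?*

Two lines of work bear on this question. The first leaves the distribution of the non-null data unrestricted. It includes the BF-based adjustment, the estimator of Storey (2002), its optimal refinements (Gao and Roquain, 2026), and methods that learn a test statistic while controlling the FDR (Yang et al., 2021; Marandon et al., 2024). In that model, only an upper bound on $\pi_0$ is identifiable (Genovese and Wasserman, 2004). Under a FASH prior this bound is always strict.

The second line uses the fact that non-null units also have Gaussian noise. For scalar effects this makes $\pi_0$ estimable, but at logarithmic rates when effects can be arbitrarily small (Jin, 2008; Cai and Jin, 2010; Gugushvili et al., 2011). Confidence bounds that allow arbitrary scalar effects are studied by Carpentier and Verzelen (2019), Brennan et al. (2020) and Ignatiadis and Wager (2022). Polynomial rates are known for other targets, such as a prior assumed to be very smooth (Kim and Sen, 2026) or the marginal density of noisy curves (Delaigle and Meister, 2021). We know of no earlier rate for conservative inference about functional effects.

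One might expect an infinite-dimensional effect to make matters worse. We show that it makes validity much cheaper. For densely observed curves, the optimal error in $\pi_0$ and the optimal loss of power are both $J^{-1/(8p)+o(1)}$, where $J$ is the number of units and $p$ is the order of the prior's differential operator. We also determine how many time points are needed for a polynomial rate, and what happens when the finite grid of scales is replaced by a continuum. One procedure attains all our upper bounds, and it controls the FDR in finite samples with no assumption on the effects.

Pairing unbiased polynomial estimators with moment-matching lower bounds is an idea of Lepski et al. (1999) and Cai and Low (2011). The main new step here is a polynomial in quadratic variations at widely separated resolutions. We build it with the auxiliary polynomial method used for Roth's theorem, relying on Esnault and Viehweg (1984).

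### 1.1 Organization of Paper

Section 2 explains the exponent in a simple case. Section 3 gives the model and the procedure. Section 4 states the optimal rates, and Section 5 discusses their limitations. Appendix A specifies the default inputs to the procedure. Appendices B and C prove the upper and lower bounds.

## 2 A Motivating Example

Suppose that a non-null effect is a Brownian motion with scale $\sigma$, observed on $[0,1]$ in standard white noise, and that a null effect is constant. After removing the constant, the cosine coefficients of the data are $X_i=\theta_i+Z_i$, with $Z_i$ standard normal. For a non-null unit, $\theta_i\sim N(0,\sigma^2\lambda_i)$ with $\lambda_i=(\pi i)^{-2}$.

The BF is always at least $\prod_i(1+\sigma^2\lambda_i)^{-1/2}=(\sigma/\sinh\sigma)^{1/2}$. For $\sigma=5$ this is about $0.26$. A method that knows only the null distribution therefore cannot rule out that a quarter of the non-null units are null, however many units it sees.

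The Gaussian noise supplies more information. Consider the quadratic variation at resolution $m$,

$$y_m(\theta)=\frac1m\sum_{i\le m}\frac{\theta_i^2}{\lambda_i},\tag{1}$$

and let $\psi(\theta)=\{1-y_m(\theta)/\sigma^2\}^2$. This function is nonnegative and equals one at $\theta=0$. Its average over the units is thus at least the null proportion, *whatever the effects are*. Under the Brownian prior, a non-null unit contributes only $2/m$ on average.

The unbiased estimator of $\psi(\theta)$ has standard deviation of order $m^3$. It says little about any one unit, but we only need its average. The total error is of order $1/m+m^3/\sqrt J$, which is $J^{-1/8}$ for $m=J^{1/8}$.

Three difficulties remain. First, the estimator has unbounded variance over arbitrary effects. Second, FASH mixes $K$ scales, and multiplying $K$ such functions gives an exponent that deteriorates like $1/K$. Third, we must show that no other method does better.

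## 3 Conservative Functional Adaptive Shrinkage

### 3.1 Notation

We write $x_+=\max(x,0)$, $\mathrm i=\sqrt{-1}$, and $\|Y\|_v=(E|Y|^v)^{1/v}$. Positive constants $c,C$ may change from line to line. They may depend on any quantity held fixed, but not on $J$. We assume $J\ge3$.

For a multi-index $\nu$, let $|\nu|=\sum_i\nu_i$ and $x^\nu=\prod_i x_i^{\nu_i}$. Let $\phi_\nu$ be the orthonormal product Hermite polynomials. We have $|\phi_\nu(0)|\le1$, and $\phi_\nu(0)=0$ unless every $\nu_i$ is even. For a polynomial $f=\sum_\nu f_\nu\phi_\nu$ in independent standard normals, Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives

$$\|f\|_v^2\le\sum_\nu(v-1)^{|\nu|}f_\nu^2,\qquad v\ge2.\tag{2}$$

### 3.2 Problem Setup

Each of $J$ effect functions $\beta_j$ is observed at $R$ equally spaced points of $[0,1]$, with independent $N(0,R)$ errors. The total precision per unit is thus fixed as $R$ varies. The case $R=\infty$ means observation in white noise.

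Let $L$ be a linear differential operator of order $p\ge1$ with constant coefficients, and let $S_0$ be its null space. The $L$-Gaussian process with scale $\sigma$ solves $L\beta=\sigma\times(\text{white noise})$ and is diffuse on $S_0$. Projecting away $S_0$ and diagonalizing the covariance gives

$$X_j=\theta_j+Z_j,\qquad Z_j\overset{\rm iid}{\sim}N(0,I_n),\qquad n=R-p\ge1.$$

Unit $j$ is null if $\theta_j=0$, and $J_0$ is the number of null units. With $s=\sigma^2$, the process induces the law $\gamma_s=\bigotimes_{i\le n}N(0,s\lambda_i)$ on $\theta$. The only property of the design and of $L$ that we assume is

$$c\,i^{-2p}\le\lambda_i\le C\,i^{-2p},\qquad i\le n,\quad\text{uniformly in }R.\tag{3}$$

The $\lambda_i^{-1}$ are the nonzero eigenvalues of the spline penalty $\int(L\beta)^2$. For the operators $L=D^p$ used in FASH, (3) is classical (Utreras, 1983; Speckman, 1985). For $R=\infty$ it holds for every $L$ by the min–max principle, since $\int(L\beta)^2+\int\beta^2$ is equivalent to the squared Sobolev norm of order $p$.

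Fix $I=[\sigma_{\min}^2,\sigma_{\max}^2]$ with $0<\sigma_{\min}<\sigma_{\max}$. We assess power when the $\theta_j$ are iid from

$$g=\pi_0\delta_0+g_1,\qquad g_1=\int_I\gamma_s\,\Pi(ds),$$

where $\Pi$ is a fixed measure of mass $1-\pi_0$. A *FASH prior* is one for which $\Pi$ has finite support. The target FDR level $\alpha$ satisfies $0<\alpha<\pi_0<1$.

Write $P_0,P_s,P_g$ for the laws of $X$ under $\delta_0,\gamma_s,g$. With $\tau_i=s\lambda_i/(1+s\lambda_i)$, the BF for $s\in I$ is

$$\mathrm{BF}_s(x)=\frac{dP_s}{dP_0}(x)=\prod_i(1-\tau_i)^{1/2}e^{\tau_ix_i^2/2}\ \ge\ c\,e^{cx_1^2}.\tag{4}$$

### 3.3 Excess and Loss

We call an estimate $\hat\pi_0\in[0,1]$ *conservative* if $\Pr(\hat\pi_0\ge J_0/J)\ge1/2$ for all fixed square-summable $\theta_1,\dots,\theta_J$. This weak requirement strengthens the lower bounds; our own estimate has coverage at least $1-1/J$. We call a rejection set $\Gamma$ *valid* if its FDR is at most $\alpha$ for all such fixed effects. Procedures may be randomized.

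The benchmark is the oracle of Sun and Cai (2007), which knows the lfdr $\ell=\pi_0\,dP_0/dP_g$. It rejects when $\ell\le t^*$, where $E_g(\ell\mid\ell\le t^*)=\alpha$. Let $\rho^*=P_g(\ell\le t^*)$, so that the oracle makes $(1-\alpha)\rho^*$ true discoveries per unit. If $\mathrm{TP}$ is the number of true discoveries in $\Gamma$, define

$$\mathrm{Excess}(\hat\pi_0)=E_g(\hat\pi_0-\pi_0)_+,\qquad \mathrm{Loss}(\Gamma)=E_g\{(1-\alpha)\rho^*-\mathrm{TP}/J\}_+.$$

The positive part gives no credit for lotteries between very long and very short lists, which an FDR constraint otherwise permits (Nie and Wu, 2023).

**Proposition 1 (The null distribution is not enough).** *Suppose that $\hat\pi_0$ is conservative, and $\Gamma$ controls the FDR, in every iid two-groups model with null law $P_0$ and an arbitrary non-null law. Then $\mathrm{Excess}(\hat\pi_0)\ge c$ and $\mathrm{Loss}(\Gamma)\ge c$ for all large $J$ and all $R$.*

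The proof is in Appendix C.

### 3.4 Certificate-based Adjustment of $\hat\pi_0$

We call a function $h$ a *certificate with bound $H$* if

$$|h|\le H\quad\text{and}\quad E_\theta h(X)\ge\mathbb I\{\theta=0\}-H/J\quad\text{for every }\theta.$$

Let $\psi\ge0$ be a polynomial of degree $d$ in finitely many coordinates, with $\psi(0)=1$. For an independent standard normal vector $Z'$, put $\hat\psi(x)=E\,\psi(x+\mathrm iZ')$. This is a real polynomial of degree $d$. It satisfies $E_\theta\hat\psi(X)=\psi(\theta)$, because all positive integer moments of $Z_i+\mathrm iZ_i'$ vanish. The next lemma makes it bounded.

**Lemma 1 (Bounded certificates).** *Let $B\ge1$, $u\ge9$ and $H=4u^dJ^{1/u}B$. Set $h=\hat\psi$ where $|\hat\psi|\le B$, and $h=H$ elsewhere. Then $h$ is a certificate with bound $H$.*

*Proof.* Fix $\theta$ and let $z=\Pr_\theta(|\hat\psi|>B)$.

If $\|\hat\psi\|_2\ge2B$, the Paley–Zygmund inequality and (2) give $z\ge(9/16)9^{-d}$. Hence $E_\theta h\ge Hz-B\ge1$.

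Otherwise, Hölder's inequality and (2) give

$$E_\theta[\hat\psi;\,|\hat\psi|>B]\le2u^{d/2}Bz^{1-1/u}\le HJ^{-1/u}z^{1-1/u}\le H\max(z,1/J).$$

Therefore $E_\theta h\ge\psi(\theta)-H/J$. ∎

A conservative $\hat\pi_0$ does not by itself give a conservative lfdr. By (4), a BF computed at too large a scale exceeds the true BF by an unbounded factor. Algorithm 1 therefore uses the BFs only to shape the rejection region, and calibrates that region under $P_0$.

---

**Algorithm 1.** Certificate-based adjustment.

**Require:** the data; the level $\alpha$; a finite set $\mathcal H$ of certificates $h$ with bounds $H_h$; a finite grid $\mathcal T\subset I$.

1. Compute the following quantity, and clip it to $[0,1]$:
$$\hat\pi_0=\min_{h\in\mathcal H}\Big\{\frac1J\sum_jh(X_j)+3H_h\sqrt{\frac{\log(2J|\mathcal H|)}{J}}\Big\}.$$
2. Set $\Delta=[32\{(|\mathcal T|+1)\log(J+1)+\log(16J)\}/J]^{1/2}$.
3. Let $\mathcal A$ consist of the regions $\{x:\sum_{s\in\mathcal T}c_s\mathrm{BF}_s(x)>1\}$ with rational $c_s\ge0$. Let $\hat P$ be the empirical law of the $X_j$. Choose $A\in\mathcal A$ to maximize $\hat P(A)$ subject to
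$$\hat\pi_0P_0(A)+\Delta+1/J\le\alpha\hat P(A).$$
4. **Return** $\hat\pi_0$ and $\Gamma=\{j:X_j\in A\}$, with $\Gamma=\emptyset$ if no region qualifies.

---

**Theorem 1 (The adjustment is valid in finite samples).** *For every $J$, every $R$ and all fixed effects, Algorithm 1 has FDR at most $\alpha$. Moreover, with probability at least $1-1/J$, we have $\hat\pi_0\ge J_0/J$ and the false discovery proportion is at most $\alpha$.*

The proof is in Appendix B. From now on, Algorithm 1 uses the default inputs in Appendix A. They depend on $J$, $I$ and the $\lambda_i$, but not on $\pi_0$ or $\Pi$.

## 4 The Price of Conservative Inference

We say that the *price* is at most $\omega_J$ if Algorithm 1 has both Excess and Loss at most $\omega_J$. We say that it is at least $\omega_J$ if every conservative estimate has Excess at least $\omega_J$ and every valid rejection set has Loss at least $\omega_J$. The lower bounds thus apply even to procedures designed for the particular prior $g$. All limits are as $J\to\infty$, and $R$ may depend on $J$.

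### 4.1 Densely Observed Effect Functions

**Theorem 2 (The price is polynomial).** *Suppose that $R=\infty$ or $\log R/\log\log J\to\infty$. For every FASH prior, the price is*

$$J^{-1/(8p)+o(1)}.$$

The lower bound needs only mild misspecification. Its proof uses a prior whose non-null part lies between $g_1/2$ and $3g_1/2$.

The upper bound rests on the following lemma. For positive integers $d_1,\dots,d_k$, write $|\nu|_d=\sum_i\nu_i/d_i$. The *index* of a nonzero polynomial $q$ at a point $y$ is the least $|\nu|_d$ for which $\partial^\nu q(y)\ne0$.

**Lemma 2 (Auxiliary polynomial).** *Let $\mathcal S\subset(0,\infty)$ be finite and let $t<1$. There are $k$, positive integers $d_1,\dots,d_k$, and a real polynomial $q$ in $k$ variables such that:*

1. *$q(0)=1$;*
2. *every monomial $y^\nu$ of $q$ has $|\nu|_d\le1$;*
3. *$q$ has index at least $t$ at $(s,\dots,s)$ for every $s\in\mathcal S$.*

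We substitute the quadratic variation at resolution $M^{1/d_i}$ for the $i$th variable. Property 2 then controls the variance of the certificate, and property 3 controls its bias. A polynomial in one variable can achieve only $t=1/|\mathcal S|$. Using several resolutions is what makes the exponent independent of the number of mixture components.

### 4.2 The Number of Time Points

**Theorem 3 (A threshold at $\log J$ time points).**

*(i) If $R$ is fixed and finite, then for every $\Pi$ the price is of exact order $(\log J)^{-(R-p)/2}$.*

*(ii) Suppose that $R=(\log J)^{a+o(1)}$ with $a>0$, and that $\Pi$ has $K$ support points. Let $e_a=(1-1/a)_+/(8p)$. The price lies between $J^{-e_a-o(1)}$ and $J^{-e_a/K+o(1)}$.*

In part (ii), the price is therefore polynomially small exactly when $a>1$, and its exponent is determined when $K=1$. Total precision is the same in all these designs. The gain comes only from spreading it over more time points.

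### 4.3 A Continuum of Scales

The $o(1)$ term in Theorem 2 depends on the prior. To see the effect of very fine grids, we let the scale have a density.

**Theorem 4 (The price for a continuum of scales).** *Suppose that $R-p\ge\log J$ and that $\Pi$ has a density bounded away from zero on $I$. The price is*

$$\left(\frac{\sigma_{\max}-\sigma_{\min}}{\sigma_{\max}+\sigma_{\min}}\right)^{(1+o(1))\log J/(4p\log\log J)}.$$

This rate is not polynomial, but it is faster than every power of $1/\log J$.

## 5 Discussion

Safeguards that use only the null distribution have a cost that does not vanish. Using the Gaussian noise of the non-null units removes it, at rates that we have matched with lower bounds.

The polynomial rate comes from the roughness of the prior. A draw from an $L$-Gaussian process carries a small signal at every frequency. These signals cannot be detected in a single curve, but their joint moments can be estimated across curves. Rougher priors give a larger exponent.

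The results have several limitations. We assumed independent units and a known, common noise level, whereas eQTL data have correlated variants and estimated standard errors. The non-null scales are bounded away from zero. We treated the hypothesis $\beta\in S_0$, and not hypotheses about signs or other functionals. The exact exponent in Theorem 3(ii) remains open for $K\ge2$ and $a>1$.

Finally, Algorithm 1 is designed to establish rates. Its constants are large, its default set of certificates is expensive to search, and we have not evaluated it on data. Theorem 1 holds for any prespecified set of certificates, so smaller, numerically optimized sets can be used with the same guarantee.

## Appendix A: Default Inputs

### Choice of the Grid

The grid $\mathcal T$ consists of $\lceil J^{1/3}\rceil+1$ equally spaced points spanning $I$. Thus $\Delta=o(J^{-1/4})$.

### Choice of the Certificates

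Let $k_J\to\infty$ be the largest integer with $(k_J+1)^{k_J}\le\log J$. With $y_m$ as in (1), we use the following polynomials, for all powers $r\le J$ and all resolutions at most $\min(n,J)$.

- $\psi=q(y_{m_1},\dots,y_{m_k})^{2r}$, where $k\le k_J$. Here $q$ has constant term one, degree at most $k_J$ in each variable, and coefficients in $J^{-1}\mathbb Z\cap[-k_J,k_J]$.
- $\psi=q_r(y_m)^2$, where $q_r$ is the Chebyshev polynomial of degree $r$ for the interval $I$, normalized so that $q_r(0)=1$.

To each we apply Lemma 1 with

$$u=\max(9,\log\log J),\qquad B=J^{1/u}\sup_{s\in\{0\}\cup I}\|\hat\psi\|_{L^u(P_s)}\ge1.$$

Markov's inequality gives $P_g(|\hat\psi|>B)\le1/J$ and $E_g[|\hat\psi|;|\hat\psi|>B]\le B/J$. Hence

$$E_gh\le\pi_0+\int\psi\,dg_1+2H/J.\tag{5}$$

When $n<\infty$ we also include a product of the Fourier estimators of Jin (2008),

$$h(x)=\prod_{i\le n}\int_{-1}^1(1-|v|)e^{\Omega^2v^2/2}\cos(\Omega vx_i)\,dv,\qquad\Omega^2=\frac{\log J}{2n}.\tag{6}$$

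Its mean is $\prod_i\int_{-1}^1(1-|v|)\cos(\Omega v\theta_i)\,dv$, which is nonnegative and equals one at $\theta=0$. It is therefore a certificate with bound $J^{1/4}$.

In total, $\log|\mathcal H|=O(\log^2J)$.

## Appendix B: Proofs of Validity and of the Upper Bounds

### Proof of Theorem 1

For each certificate, the mean of $J^{-1}\sum_jh(X_j)$ is at least $J_0/J-H_h/J$. Hoeffding's inequality and a union bound give $\hat\pi_0\ge J_0/J$ with probability at least $1-1/(2J)$.

Let $V(A)$ be the number of null units in $A$. The regions in $\mathcal A$ are half-spaces in the vector of BFs, so they pick out at most $(J+1)^{|\mathcal T|+1}$ subsets of any $J$ points. For $J_0\ge1$, the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives

$$\Pr\Big\{\sup_{A\in\mathcal A}|V(A)-J_0P_0(A)|>J\Delta\Big\}\le8(J+1)^{|\mathcal T|+1}e^{-J^2\Delta^2/(32J_0)}\le\frac1{2J}.$$

For $J_0=0$ this event is empty.

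Outside these two exceptional events, any qualifying region has $V(A)/J\le\alpha\hat P(A)-1/J$. Its false discovery proportion is then at most $\alpha-1/J$. The exceptional events add at most $1/J$ to the FDR. If $\alpha\le1/J$, no region qualifies. ∎

### From Certificates to Power

By (4), $\ell$ has a continuous distribution, $\ell\le1-c$ everywhere, and $\ell\le\alpha/2$ when $|x_1|\ge C$. Also $E_g\ell=\pi_0>\alpha$. It follows that the oracle is well defined and that, uniformly in $R$,

$$\alpha<t^*\le1-c,\qquad\rho^*\ge E_g(\alpha-\ell)_+\ge c.\tag{7}$$

**Lemma 3.** *Algorithm 1 has Excess and Loss at most $C\omega$, where*

$$\omega=J^{-1/4}+\min_{h\in\mathcal H}\big\{(E_gh-\pi_0)_++H_hJ^{-1/2}\log J\big\}.$$

*Proof.* Since $\log|\mathcal H|=O(\log^2J)$, Hoeffding's inequality gives $\hat\pi_0\le\pi_0+C\omega$ with probability at least $1-1/J$. This bounds the Excess. For the Loss, we may assume that $\omega$ is small.

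Let $A_x$ be the sublevel set of $\ell$ with $P_g(A_x)=x$. The function

$$x\mapsto\alpha P_g(A_x)-\pi_0P_0(A_x)=E_g[\alpha-\ell;A_x]$$

is concave and vanishes at $\rho^*$. Its maximum is $E_g(\alpha-\ell)_+\ge c$. So for any fixed $C_1$, there is an $x\ge\rho^*-C_1\omega/c$ at which it is at least $C_1\omega$.

Move the mass of $\Pi$ to the nearest points of $\mathcal T$, obtaining a prior $\bar g$. Since $\mathrm{KL}(P_s\|P_{s'})\le C(s-s')^2$, the total variation distance between $P_g$ and $P_{\bar g}$ is at most $CJ^{-1/3}$.

Apply the Neyman–Pearson lemma to $P_0$ and $P_{\bar g}$ at size $P_0(A_x)$, and approximate the coefficients of the optimal region from below by rationals. This gives a nonrandom $A\in\mathcal A$ with

$$P_0(A)\le P_0(A_x),\qquad P_g(A)\ge x-CJ^{-1/3}.$$

With probability at least $1-1/J$ we have $\hat P(A)\ge x-CJ^{-1/4}$. If $C_1$ is large enough, then on this event and the event $\hat\pi_0\le\pi_0+C\omega$, the region $A$ qualifies in Step 3. Hence $|\Gamma|/J\ge\rho^*-C\omega$. By Theorem 1, $\mathrm{TP}\ge(1-\alpha)|\Gamma|$ with probability at least $1-1/J$. ∎

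### Proof of Lemma 2

We use the following result of Esnault and Viehweg (1984, Theorem 0.4); see also Vojta (2018, Theorem 10.5). Let $\mathrm{Vol}(t)$ be the volume of $\{x\in[0,1]^k:\sum_ix_i\le t\}$.

**Dyson's lemma.** *Let $d_1\ge\dots\ge d_k$ be positive integers, and let $f$ be a nonzero polynomial of degree at most $d_i$ in its $i$th variable. Let $\zeta_1,\dots,\zeta_N\in\mathbb C^k$, $N\ge2$, be points any two of which differ in every coordinate. If $f$ has index at least $t_j$ at $\zeta_j$, then*

$$\sum_{j=1}^N\mathrm{Vol}(t_j)\le\prod_{i=1}^k\Big\{1+(N-2)\sum_{i'>i}\frac{d_{i'}}{d_i}\Big\}.\tag{8}$$

Let $K=|\mathcal S|\ge1$, and choose $\eta\in(0,1/3)$ with $1-3\eta\ge t$. Choose $k\ge2$ with $K^{-1/k}\ge1-\eta$, and define $t_0$ by $Kt_0^k=1-\eta^k/2$. Then $1-2\eta\le t_0<1$. Choose the $d_i$ to decrease so quickly that the right side of (8), with $N=K+2$, is less than $1+\eta^k/(2\,k!)$.

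Now multiply all the $d_i$ by a large integer, which preserves their ratios. The number of monomials with $|\nu|_d\le1$ is asymptotic to $\prod_id_i/k!$. Requiring index at least $t_0$ at the $K$ diagonal points imposes asymptotically $Kt_0^k\prod_id_i/k!$ linear conditions. There are fewer conditions than monomials, so a nonzero real solution $q_0$ exists.

We claim that $q_0$ has index less than $\eta$ at the origin. Suppose not, and put

$$f(x)=x_1^{d_1}\cdots x_k^{d_k}\,q_0(1/x_1-1,\dots,1/x_k-1).$$

This is a nonzero polynomial of degree at most $d_i$ in $x_i$. The index is unchanged by locally invertible changes of the separate coordinates, and by nonvanishing factors. So $f$ has index at least $t_0$ at the diagonal points with coordinate $1/(1+s)$, $s\in\mathcal S$, and at least $\eta$ at $(1,\dots,1)$.

Every monomial of $f$ has the form $x^{d-\nu}$ with $|\nu|_d\le1$. Thus $f$ also has index at least $k-1$ at the origin. For these $K+2$ points, the left side of (8) is

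$$\frac{Kt_0^k}{k!}+\frac{\eta^k}{k!}+\Big(1-\frac1{k!}\Big)=1+\frac{\eta^k}{2\,k!},$$

a contradiction.

Hence $\partial^\nu q_0(0)\ne0$ for some $\nu$ with $|\nu|_d<\eta$. The polynomial $q=\partial^\nu q_0/\partial^\nu q_0(0)$ has properties 1 and 2. Its index at each required point is at least $t_0-\eta\ge t$. ∎

### Moment Bounds

Let $\theta\sim\gamma_s$ with $s\in\{0\}\cup I$, and let $X=\theta+Z$. The variables $\theta_i^2/\lambda_i$ are independent, with mean $s$ and bounded subexponential norm. The variables $(X_i+\mathrm iZ_i')^2/\lambda_i$, $i\le m$, are independent, with mean $s$ and subexponential norm at most $Cm^{2p}$. Bernstein's inequality gives, for $2\le v=O(m)$,

$$\|y_m(\theta)-s\|_v\le C\sqrt{v/m},\qquad\|y_m(X+\mathrm iZ')\|_v\le Cm^{2p}\sqrt{v/m}.\tag{9}$$

Each $\psi$ used below has degree $d=O(\log J/\log\log J)$, so $u^dJ^{2/u}=J^{o(1)}$. By Jensen's inequality, its certificate has

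$$H\le J^{o(1)}\sup_{s\in\{0\}\cup I}\|\psi(X+\mathrm iZ')\|_u.\tag{10}$$

### Upper Bound in Theorem 2

Fix $t\in(0,1)$, and take $q$ from Lemma 2 with $\mathcal S$ the support of $\Pi$. Set

$$M=\min\big(n,e^{\sqrt{\log J}}\big),\qquad m_i=\lceil M^{1/d_i}\rceil,\qquad r=\Big\lfloor\frac{\log J}{8p\log M}\Big\rfloor.$$

Then $\log J=M^{o(1)}$ and $M^r=J^{1/(8p)+o(1)}$. Write $y=(y_{m_1},\dots,y_{m_k})$.

For $s\in\mathcal S$, every term in the Taylor expansion of $q$ at $(s,\dots,s)$ has $|\nu|_d\ge t$. Hölder's inequality and (9) give, under $\gamma_s$,

$$\|q(y(\theta))\|_{2r}\le M^{-t/2+o(1)}.$$

Every term in the expansion at the origin has $|\nu|_d\le1$. So, uniformly over $s\in\{0\}\cup I$,

$$\|q(y(X+\mathrm iZ'))\|_{2ru}\le M^{2p-1/2+o(1)}.$$

Round the coefficients of $q$ to multiples of $1/J$. This adds $O(1/J)$ to the first norm and introduces no new monomials, so both bounds persist. For large $J$, the resulting $\psi=q(y)^{2r}$ is one of the polynomials in Appendix A. It satisfies

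$$\int\psi\,dg_1\le J^{-t/(8p)+o(1)},\qquad H\le J^{(4p-1)/(8p)+o(1)},$$

where the second bound uses (10). By (5) and Lemma 3, the price is at most $J^{-t/(8p)+o(1)}$. The algorithm does not depend on $t$, so we may let $t\uparrow1$. ∎

### Upper Bounds in Theorem 3

For (i), the certificate (6) has mean

$$\prod_{i\le n}\int_{-1}^1(1-|v|)e^{-s\lambda_i\Omega^2v^2/2}\,dv\le C\Omega^{-n}$$

under $P_s$, $s\in I$. Lemma 3 gives the result.

For (ii), there is nothing to prove if $a\le1$. Otherwise let $z=1-1/a$. Take $q(y)=\prod_{s\in\mathcal S}(1-y/s)$, rounded as above, and

$$\psi=q(y_n)^{2r},\qquad r=\lfloor\log J/(8pK\log n)\rfloor.$$

Both $r/n$ and $ru/n$ equal $n^{-z+o(1)}$. By (9), the two norms in the preceding proof are at most $n^{-z/2+o(1)}$ and $n^{K(2p-z/2)+o(1)}$. Hence

$$\int\psi\,dg_1\le J^{-z/(8pK)+o(1)},\qquad H\le J^{1/2-z/(8p)+o(1)}.$$

Now apply (5) and Lemma 3. ∎

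### Upper Bound in Theorem 4

Put $b=(\sigma_{\max}+\sigma_{\min})/(\sigma_{\max}-\sigma_{\min})$. Fix $\eta\in(0,1)$, and take $\psi=q_r(y_m)^2$ with

$$m=\lceil\log J\rceil,\qquad r=\lfloor(1-\eta)\log J/(8p\log\log J)\rfloor.$$

The formula $\cosh(r\,\mathrm{arccosh}\,x)$ for the Chebyshev polynomial gives, for real $y$ and $s\in I$,

$$|q_r(y)|\le2b^{-r}\exp\big(C_2r|y-s|^{1/2}\big),$$

where $C_2$ depends only on $I$. Use $|y-s|^{1/2}\le\eta+|y-s|/\eta$, together with the chi-squared bound $Ee^{v|y_m-s|}\le2e^{Cv^2/m}$ for $0\le v\le cm$. Since $r=o(m)$, we obtain

$$\int\psi\,dg_1\le b^{-2r}e^{2C_2\eta r+o(r)}.$$

The zeros of $q_r$ lie in $I$, so $|q_r(y)|\le(1+|y|/\sigma_{\min}^2)^r$ for complex $y$. As $ru=O(m)$, (9) and (10) give

$$H\le J^{o(1)}(Cm^{2p})^{2r}=J^{(1-\eta)/2+o(1)}.$$

Apply (5) and Lemma 3, and let $\eta\downarrow0$. ∎

## Appendix C: Proofs of the Lower Bounds

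### Hidden Null Units Cost Power

**Lemma 4.** *Fix $\eta>0$. Consider an iid two-groups model with null law $P_0$, marginal law $P'$ and null proportion $(1+\epsilon)\pi_0$, where $J^{-1/3}\le\epsilon\le1$. Suppose that $w=dP'/dP_g$ satisfies*

$$w\le2,\qquad E_g(w-1)^2\le J^{-1-\eta}.$$

*If $\hat\pi_0$ is conservative and $\Gamma$ controls the FDR in this model, then under $g$ their Excess and Loss are at least $c\epsilon$ for large $J$.*

*Proof.* Write $E'$ for expectation in the second model.

*Change of measure.* Let $v=(\eta/2)\log_2J$. Taylor's theorem gives

$$E_gw^v\le1+v^22^vE_g(w-1)^2=1+o(1/J).$$

So the likelihood ratio of the full sample has $L^v$ norm at most 2. For any statistic $S\in[0,1]$, Hölder's inequality gives $E'S\le2(E_gS)^{1-1/v}$. Therefore

$$E_gS\ge c\,E'S\quad\text{whenever }E'S\ge1/J.\tag{11}$$

*Excess.* In the second model, $\hat\pi_0\ge J_0/J\ge(1+\epsilon/2)\pi_0$ with probability at least $1/2-o(1)$. Apply (11) to $(\hat\pi_0-\pi_0)_+$.

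*Loss.* Put $\hat\rho=|\Gamma|/J$, $S=(\rho^*-\hat\rho)_+$ and $\ell_j=\ell(X_j)$. The definition of $t^*$ gives $E_g(t^*-\ell)_+=(t^*-\alpha)\rho^*$. Let

$$W=\Big|\frac1J\sum_j(t^*-\ell_j)_+-(t^*-\alpha)\rho^*\Big|.$$

Since $E_g|w-1|\le J^{-1/2}$, the mean of $W$ is $O(J^{-1/2})$ in both models. Summing $\ell_j\ge t^*-(t^*-\ell_j)_+$ over $\Gamma$ gives

$$\frac1J\sum_{j\in\Gamma}\ell_j\ \ge\ t^*\hat\rho-(t^*-\alpha)\rho^*-W\ \ge\ \alpha\hat\rho-S-W.\tag{12}$$

The lfdr in the second model is $\ell'=(1+\epsilon)\ell/w$, and $E'|\ell'-(1+\epsilon)\ell|\le2E_g|w-1|$. Thus

$$\frac1J\sum_{j\in\Gamma}\ell'(X_j)\ge(1+\epsilon)\alpha\hat\rho-2S-W'$$

for some $W'\ge0$ with $E'W'=O(J^{-1/2})$. In the second model, the conditional mean of the false discovery proportion given the data is therefore at least

$$(1+\epsilon)\alpha-(4S+2W')/\rho^*.$$

For $\hat\rho\ge\rho^*/2$ this follows by dividing by $\hat\rho$. For $\hat\rho<\rho^*/2$ the expression is negative. FDR control now forces $E'S\ge c\epsilon$, and (11) gives $E_gS\ge c\epsilon$.

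Under $g$, the null indicators are independent given the data. So $\mathrm{TP}/J$ differs from $\hat\rho-J^{-1}\sum_{j\in\Gamma}\ell_j$ by $O(J^{-1/2})$ in $L^1$. The first inequality in (12) then gives

$$(1-\alpha)\rho^*-\mathrm{TP}/J\ge(1-t^*)(\rho^*-\hat\rho)-W'',\qquad E_g|W''|=O(J^{-1/2}).$$

Take positive parts and use (7). ∎

**Proof of Proposition 1.** By (4), $P_g\ge(1+\epsilon)\pi_0P_0$ for a small constant $\epsilon>0$. Hence $P_g$ is also the marginal law of a two-groups model with null proportion $(1+\epsilon)\pi_0$. Apply Lemma 4 with $w=1$. ∎

For the theorems, the second model must itself come from a prior on the effects. For a signed measure $\mu$, let $P_\mu$ be its convolution with the noise. Write $\|Q\|_g=\|dQ/dP_g\|_{L^2(P_g)}$.

**Lemma 5.** *Fix $\eta>0$ and let $1\le B\le J^{1/4}$. Suppose that a signed measure $\mu$ satisfies*

$$|\mu|\le Bg_1,\qquad\|P_\mu-P_0\|_g\le BJ^{-1/2-\eta}.$$

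*Then the price is at least $c/B$ for large $J$.*

*Proof.* The total mass $m_0$ of $\mu$ satisfies $|m_0-1|\le\|P_\mu-P_0\|_g=o(1)$. Put

$$g'=g+\frac{\pi_0}{2B}(m_0\delta_0-\mu).$$

This is a probability measure with $g'\le2g$, and its non-null part lies between $g_1/2$ and $3g_1/2$. Since $\|P_0\|_g\le1/\pi_0$, we have $\|P_{g'}-P_g\|_g\le J^{-1/2-\eta}$. Guarantees that hold for all fixed effects also hold under $g'$. Lemma 4 applies with $\epsilon=m_0/(2B)$. ∎

### Imitating the Null at Low Frequencies

Under $\gamma_s$, put $\xi_i=\theta_i/\sqrt{s\lambda_i}$ and $U_i=X_i/\sqrt{1+s\lambda_i}$. Given $X$, the $\xi_i$ are independent $N(\sqrt{\tau_i}U_i,1-\tau_i)$ variables. A signed measure $F\gamma_s$ has $dP_{F\gamma_s}/dP_s=E_s(F\mid X)$. We want this to be close to $dP_0/dP_s=\prod_iD_i$, where

$$D_i=(1-\tau_i)^{-1/2}e^{-\tau_iU_i^2/\{2(1-\tau_i)\}}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}E_s(e^{\mathrm iv\xi_i}\mid X)\,dv.$$

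For a finite $i_0\le n$, let $D_\le$ and $D_>$ be the products over $i\le i_0$ and $i>i_0$. Define the real function

$$F_s=\prod_{i\le i_0}\frac1{\sqrt{2\pi}}\int_{-\Omega}^{\Omega}e^{\mathrm iv\xi_i}\,dv.$$

Since $1-\tau_i\ge c$, the conditional mean of each factor is bounded by $C$ and is within $Ce^{-c\Omega^2}$ of $D_i$. Telescoping the product gives, uniformly in $s\in I$ and $X$,

$$|F_s|\le\Omega^{i_0},\qquad|E_s(F_s\mid X)-D_\le|\le C^{i_0}e^{-c\Omega^2}.\tag{13}$$

### Lower Bound in Theorem 3(i)

Take $i_0=n$, let $\Omega$ be a large multiple of $\sqrt{\log J}$, and set $\mu=(1-\pi_0)^{-1}\int F_s\gamma_s\,\Pi(ds)$. By (13), $|\mu|\le C(\log J)^{n/2}g_1$ and $\|P_\mu-P_0\|_g\le1/J$. Apply Lemma 5. ∎

### Lower Bounds in Theorems 2 and 3(ii)

For Theorem 2, interpret $1/a$ as zero. Fix an atom $s$ of $\Pi$; all moments below are under $\gamma_s$. Fix constants

$$\frac{(1-1/a)_+}{2p}<\kappa\le\frac34,\qquad0<\eta<\frac1{40},\qquad v=1/\eta.$$

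Choose a constant $i_0$ such that $v^2\tau_i^\kappa\le1/2$ for $i>i_0$, replacing it by $n$ if $n$ is smaller. Let $\nu$ range over multi-indices supported on $i_0<i\le n$. Then

$$\Sigma:=\sum_\nu v^{2|\nu|}(\tau^\nu)^\kappa=\prod_{i_0<i\le n}(1-v^2\tau_i^\kappa)^{-1}\le\exp\Big(C\sum_{i\le n}i^{-2p\kappa}\Big)=J^{o(1)}.$$

Indeed, the last sum is bounded if $2p\kappa>1$. Otherwise it is at most $(\log J)^{a(1-2p\kappa)+o(1)}$, and $a(1-2p\kappa)<1$.

The identity $E\{\phi_\nu(U)\mid\xi\}=(\tau^\nu)^{1/2}\phi_\nu(\xi)$, evaluated at $\xi=0$, gives the Hermite expansion of the bounded function $D_>$:

$$D_>=\sum_\nu\tau^\nu\phi_{2\nu}(0)\phi_{2\nu}(U).$$

We match its large coefficients with the polynomial

$$f=\sum_{\nu:\,\tau^\nu\ge J^{-1/2}}\phi_{2\nu}(0)\phi_{2\nu}(\xi).$$

By (2),

$$\|f\|_v^2\le\sum_{\tau^\nu\ge J^{-1/2}}v^{2|\nu|}\le J^{\kappa/2}\Sigma.$$

Since $E\{\phi_{2\nu}(\xi)\mid X\}=\tau^\nu\phi_{2\nu}(U)$, we also have

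$$\|E(f\mid X)-D_>\|_2^2\le\sum_{\tau^\nu<J^{-1/2}}(\tau^\nu)^2\le J^{-1+\kappa/2}\Sigma.$$

Put $F=F_sf$ with $\Omega=\log J$. Its two factors are independent given $X$, and $D_\le\le C$. So (13) gives

$$\|F\|_v\le J^{\kappa/4+o(1)},\qquad\|E(F\mid X)-dP_0/dP_s\|_2\le J^{-1/2+\kappa/4+o(1)}.$$

Now truncate at $B_0=J^{\kappa/4+2\eta}=o(J^{1/4})$. The discarded part satisfies

$$\|F\,\mathbb I\{|F|>B_0\}\|_2^2\le B_0^2(\|F\|_v/B_0)^v\le J^{-3/2+o(1)}.$$

Let $\mu=F\,\mathbb I\{|F|\le B_0\}\gamma_s$ and $B=B_0/\Pi\{s\}$. Then $|\mu|\le Bg_1$. Since $P_s\le P_g/\Pi\{s\}$,

$$\|P_\mu-P_0\|_g\le J^{-1/2+\kappa/4+o(1)}\le BJ^{-1/2-\eta}.$$

By Lemma 5, the price is at least $cJ^{-\kappa/4-2\eta}$. Let $\eta\downarrow0$ and $\kappa\downarrow(1-1/a)_+/(2p)$. ∎

### Lower Bound in Theorem 4

Fix $\eta\in(0,1)$, let $b$ be as in Appendix B, and set

$$N=\Big\lceil\frac{(1+\eta)\log J}{4p\log\log J}\Big\rceil,\qquad i_0=\Big\lfloor\frac{\log J}{(\log\log J)^3}\Big\rfloor,\qquad\Omega=\log J.$$

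Let $\mathcal L_j$ be the orthonormal Legendre polynomials on $I$, and put $\mathcal K(s)=\sum_{j<N}\mathcal L_j(0)\mathcal L_j(s)$. The reproducing property gives

$$\int_I\mathcal K(s)s^j\,ds=\mathbb I\{j=0\},\qquad0\le j<N.\tag{14}$$

The standard bounds $\sup_I|\mathcal L_j|\le C\sqrt{j+1}$ and $|\mathcal L_j(0)|\le C\sqrt{j+1}\,b^j$ give $\sup_I|\mathcal K|\le CN^2b^N$.

Let $\mu=\int_I\mathcal K(s)F_s\gamma_s\,ds$. The density of $\Pi$ is bounded below and $\Omega^{i_0}=e^{o(N)}$. Hence $|\mu|\le Bg_1$ with $B=b^{N+o(N)}=J^{o(1)}$.

Write $\Lambda_s=1/D_>$ for the factor of $\mathrm{BF}_s$ over coordinates $i>i_0$, so that $D_\le\,dP_s=\Lambda_s\,dP_0$. By (13), $P_\mu$ is within $1/J$, in the norm $\|\cdot\|_g$, of the measure with $P_0$-density $\int_I\mathcal K(s)\Lambda_s\,ds$.

For large $J$ we have $s\lambda_i\le1/2$ for all $i>i_0$ and $s\in I$, so $\Lambda_s\in L^2(P_0)$. Its Hermite coefficients are the expectations $E_s\phi_\nu(X)$. With $\nu$ supported on $i>i_0$, this gives

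$$\Lambda_s=\sum_\nu s^{|\nu|}\lambda^\nu\,|\phi_{2\nu}(0)|\,\phi_{2\nu}(X).$$

By (14), integrating against $\mathcal K$ keeps the constant term and removes all terms with $0<|\nu|<N$.

Put $x_i=(\sigma_{\max}^2\lambda_i)^2$, and choose $z=c\,i_0^{4p}$ so that $zx_i\le1/2$ for $i>i_0$. Then

$$\sum_{|\nu|\ge N}x^\nu\le z^{-N}\prod_{i>i_0}(1-zx_i)^{-1}\le z^{-N}e^{Ci_0}=J^{-1-\eta+o(1)}.$$

It follows that $\|\int_I\mathcal K(s)\Lambda_s\,ds-1\|_{L^2(P_0)}\le J^{-1/2-\eta/2+o(1)}$. Since $P_0\le P_g/\pi_0$, the same bound holds for $\|P_\mu-P_0\|_g$.

Lemma 5, with $\eta/4$ in place of $\eta$, shows that the price is at least $b^{-N-o(N)}$. Letting $\eta\downarrow0$ completes the proof. ∎
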